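\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{How much can penalty tuning accelerate the ADMM\\ in smooth cases?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ADMM for the sum of a strongly convex function and a smooth convex function, with large condition number $\kappa$. The best constant penalty gives the worst-case rate $1-(1+o(1))/\sqrt\kappa$. We prove that no rule for varying the penalty, adaptive or not, can raise the constant $1$ above $\sqrt3$, provided that the penalty stays well between the two extreme curvature scales of the problem. The constant $\sqrt3$ is sharp on the ridge regression problems used in the proof. On the whole class, alternating two values already gives $5/4$. For Tan's variant, which uses different penalties in the two subproblems, we find the optimal constant penalties and their exact rate for every $\kappa\ge2$. They give the constant $\sqrt2$, whereas the penalties proposed by Tan give $1$. If both penalties vary, the sharp constant on ridge problems is $2$.
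\end{abstract}

\section{Introduction}
\subsection{Context}
Let $X$ and $Y$ be finite-dimensional real Hilbert spaces, and consider
\begin{equation}\label{eq:P}
\min_{x\in X}\big\{f(x):=g(x)+h(Ax)\big\}.
\end{equation}
In the \emph{smooth case}, $g$ is closed, proper and $\gamma$-strongly convex, $h$ is convex with a $1/\delta$-Lipschitz gradient, and $\nm A\le L$. The condition number is $\kappa:=L^2/(\gamma\delta)$. Starting from $z_0\in Y$ and $y_0=\nabla h(z_0)$, we study the iterations
\begin{equation}\label{eq:ADMM}
\begin{cases}
x_n=\displaystyle\arg\min_x\Big\{g(x)+\ip{Ax}{y_{n-1}}+\frac1{2\tau_n}\nm{Ax-z_{n-1}}^2\Big\}\\[3mm]
z_n=\displaystyle\arg\min_z\Big\{h(z)-\ip z{y_{n-1}}+\frac1{2\tau'_n}\nm{Ax_n-z}^2\Big\}\\[3mm]
y_n=y_{n-1}+(Ax_n-z_n)/\tau_n'.
\end{cases}
\end{equation}
We call $\tau_n,\tau_n'>0$ the \emph{penalties}. With one penalty, that is $\tau_n=\tau_n'$, this is the Alternating Direction Method of Multipliers (ADMM) of \textsc{Glowinski--Marrocco}~\cite{GlM} and \textsc{Gabay--Mercier}~\cite{GaM}.

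\textsc{Tan}~\cite{Tan} analyzed the smooth case through the equivalence of~\eqref{eq:ADMM} with the overrelaxed Primal-Dual Hybrid Gradient method (oPDHG)~\cite{CP}. The \emph{accelerated ADMM} of that paper uses two constant penalties,
\begin{equation}\label{eq:Tan}
\tau=\frac\delta2\big(\sqrt{1+4\kappa}+1\big),\qquad
\tau'=\frac\delta2\big(\sqrt{1+4\kappa}-1\big),
\end{equation}
and its guarantee is better than the one proved there for a single penalty. Another common way to speed up the ADMM is to change the penalty along the iterations~\cite{HYW,XFG}. Both ideas keep the form of the algorithm and only tune its penalties. We ask how much they can gain in the worst case.

\subsection{Contribution of this paper}
A rate $1-v/\sqrt\kappa$ for the distance to the solution will be said to have \emph{speed} $v$. The table gives the best speeds as $\kappa\to\infty$, for penalties within a constant factor of
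\[
\bar\tau:=L\sqrt{\delta/\gamma}.
\]
Precise definitions are in Section~\ref{sec:setting}. Ridge problems are the quadratic instances of~\eqref{eq:P} on which~\eqref{eq:ADMM} is the oPDHG method for ridge regression.
\begin{center}
\begin{tabular}{lcc}
\hline
 & ridge problems & all smooth problems\\
\hline
one constant penalty & $1$ & $1$\\
two constant penalties & $\sqrt2$ & $\sqrt2$\\
one variable penalty & $\sqrt3$ & between $5/4$ and $\sqrt3$\\
two variable penalties & $2$ & between $\sqrt2$ and $2$\\
\hline
\end{tabular}
\end{center}

Our main result is the barrier $\sqrt3$ (Theorem~\ref{thm:lower}). For each number of iterations, one problem defeats all sequences of penalties at once, so adaptive rules are covered. The penalties may range over the whole interval $[\delta,L^2/\gamma]$, apart from a constant factor at each end. A modified Peaceman--Rachford splitting has speed $2$~\cite{BR}, so no such rule makes the ADMM worst-case optimal. The obstruction is that about half of the zeros of the error polynomial are trapped near one point, whatever the penalties.

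We then construct schedules which approach $\sqrt3$ and $2$ on ridge problems (Theorem~\ref{thm:sharp}). On the whole smooth class, we solve the tuning problem for two constant penalties when $\kappa\ge2$ (Theorem~\ref{thm:constant}). The choice~\eqref{eq:Tan} has speed $1$, like the classical ADMM, and speed $\sqrt2$ is reached with $\tau\approx2\tau'$. Finally, on the whole class and for large $\kappa$, the classical ADMM with a penalty alternating between $2\bar\tau$ and $\bar\tau/2$ has a better rate than with any constant penalty (Theorem~\ref{thm:alternate}). We do not close the two gaps in the last column.

\subsection{Structure of the paper}
Section~\ref{sec:setting} defines the rates and reduces ridge problems to $2\times2$ matrices. Section~\ref{sec:lower} proves the lower bound and its sharpness. Section~\ref{sec:smooth} treats constant and alternating penalties on the whole smooth class. Section~\ref{sec:relations} compares the results and the proofs with earlier work.

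\section{The ADMM with variable penalties}\label{sec:setting}
\subsection{Smooth case}
Let $x^*$ solve~\eqref{eq:P} and let $y^*=\nabla h(Ax^*)$. A \emph{schedule} is a sequence $(\tau_n,\tau_n')$ in a compact subset of $(0,\infty)^2$. It may depend on $\gamma,\delta,L$. Its \emph{rate} on a class of problems is the infimum of the $\rho$ for which there is a constant $C$ such that
\[
\nm{z_n-Ax^*}\le C\rho^n\nm{z_0-Ax^*}
\]
for all $n$, all $z_0$ and all problems of the class, in any dimension. The \emph{best speed} of a family of schedules is the supremum of the $v$ with the following property: there is a $\Lambda$ such that, for all large $\kappa$, the family contains a schedule with penalties in $[\bar\tau/\Lambda,\Lambda\bar\tau]$ and rate at most $1-v/\sqrt\kappa$.

All proofs use the following normalization. Multiplying the objective by $\bar\tau$ and rescaling $x$ by $L$ divides the penalties by $\bar\tau$, and gives
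\[
L=\bar\tau=1,\qquad \gamma=\delta=\eps:=\kappa^{-1/2}.
\]
Translating the variables and moving a linear term from $h$ to $g$, we may also assume that $x^*=0$, $y^*=0$, and $g(0)=h(0)=0$. Then $g$ and $h$ are minimal at $0$.

The optimality conditions in~\eqref{eq:ADMM} are
\begin{equation}\label{eq:opt}
y_n=\nabla h(z_n),\qquad A^*q_n\in\partial g(x_n),
\quad\text{where}\quad Ax_n+\tau_nq_n=z_{n-1}-\tau_ny_{n-1}.
\end{equation}
They imply
\[
\max\{\eps\nm{x_n}^2,\,g(x_n)\}\le\ip{q_n}{Ax_n}\le\frac{\nm{z_{n-1}-\tau_ny_{n-1}}^2}{4\tau_n}.
\]
Moreover $z_n+\tau_n'y_n=Ax_n+\tau_n'y_{n-1}$, $\ip{z_n}{y_n}\ge0$ and $\nm{y_n}\le\nm{z_n}/\eps$. Hence, for a given schedule, $\nm{x_n}$, $\nm{y_n}$, $\nm{z_n}$ and $\sqrt{f(x_n)}$ are at most a constant times $\nm{z_{n-1}}$. A rate $\rho$ therefore also holds for $x_n$ and $y_n$, and $\rho^2$ holds for the objective error. The rates of~\cite{Tan} are to be compared with $\rho^2$.

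\subsection{Ridge problems and equivalence with oPDHG}
A \emph{ridge problem} is an instance of~\eqref{eq:P} with
\[
g(x)=\frac\gamma2\nm{x-x^\circ}^2,\qquad
h(z)=\frac1{2\delta}\nm{\Pi(z-z^\circ)}^2,\qquad A^*A=L^2\,\mathrm{Id},
\]
where $\Pi$ is an orthogonal projector. This is ridge regression with the matrix $K=\Pi A$. Every $K$ with $\nm K\le L$ arises in this way, by taking $Ax=(Kx,(L^2-K^*K)^{1/2}x)$ as in~\cite{OV}. Eliminating $z_n$ turns~\eqref{eq:ADMM} into the oPDHG method for $K$, with primal step $\tau_n/L^2$, dual step $1/\tau_n'$ and dual overrelaxation $\tau_n'/\tau_{n+1}$.

\subsection{Reduction to $2\times2$ matrices}
After normalization, $x^\circ$ and $z^\circ$ can be taken equal to $0$. By the decomposition of two subspaces into principal angles, $Y$ is an orthogonal sum of lines and planes which are invariant under both $\Pi$ and $AA^*$. In each plane we can choose orthonormal coordinates such that $\Pi$ keeps the second coordinate and the range of $A$ is spanned by $(c,s)=(\cos\varphi,\sin\varphi)$. Write $z=(\zeta,\eps y)$ in these coordinates, and set
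\[
a:=\frac1{1+\eps\tau},\qquad b:=\frac{\tau'}{\tau'+\eps},\qquad \chi:=1+\frac\tau{\tau'}.
\]
One iteration reads
\begin{equation}\label{eq:plane}
x^+=a\big(c\zeta+s(\eps-\tau)y\big),\qquad \zeta^+=cx^+,\qquad
(\eps+\tau')y^+=sx^++\tau'y.
\end{equation}
Let $M(\varphi)$ be the matrix of $(\zeta,y)\mapsto(\zeta^+,y^+)$. Then
\begin{gather}
\tr M(\varphi)=a+b-\chi ab\,s^2,\qquad \det M(\varphi)=ab\,c^2,\label{eq:tr1}\\
M(0)=\operatorname{diag}(a,b),\qquad
M(\pi/2)=\operatorname{diag}\big(0,\;1-(1+\kappa)(1-a)(1-b)\big).\label{eq:corners}
\end{gather}
On each invariant line, the iteration is multiplication by one of the four diagonal entries in~\eqref{eq:corners}. Conversely, any finite list of angles in $[0,\pi/2]$ defines a ridge problem.

We also need two consecutive iterations with $\tau=\tau'=t$ and then $\tau=\tau'=1/t$. Let $S:=t+1/t$ and $\omega:=(1+\eps S+\eps^2)^{-1}$. The first matrix is
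\[
M_t=\omega\begin{pmatrix}c^2(1+\eps/t)&cs(\eps^2/t-t)\\ cs/t&c^2(1-\eps/t)+\eps S\end{pmatrix},
\]
and multiplying out gives
\begin{equation}\label{eq:tr2}
\tr(M_{1/t}M_t)=2\omega c^2-\omega^2S^2s^2(c^2-\eps^2),\qquad
\det(M_{1/t}M_t)=\omega^2c^4.
\end{equation}

\section{Lower bound for variable penalties}\label{sec:lower}
We now state the main result.

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is a constant $\Lambda$ with the following property. Let $\kappa\ge\Lambda^2$ and $N\ge1$. There are a ridge problem with $\dim X=N+1$ and a point $x_0\ne x^*$ such that, for $z_0=Ax_0$ and for every choice of
\[
\tau_n=\tau_n'\in\Big[\Lambda\delta,\ \frac{L^2}{\Lambda\gamma}\Big],\qquad 1\le n\le N,
\]
Algorithm~\eqref{eq:ADMM} satisfies
\[
\nm{x_N-x^*}\ge\frac12\exp\Big(-(\sqrt3+\eta)\frac N{\sqrt\kappa}\Big)\nm{x_0-x^*}.
\]
\end{theorem}

The problem and the starting point do not depend on the penalties. The bound thus applies to any rule with values in this interval, even one that knows the problem and its solution. The interval equals $[\Lambda\bar\tau/\sqrt\kappa,\ \sqrt\kappa\,\bar\tau/\Lambda]$. In particular, the best speed with one variable penalty is at most $\sqrt3$.

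\subsection{Proof of the lower bound}
\subsubsection{Preliminaries}
Run~\eqref{eq:plane} from $x_0=1$, so that $\zeta_0=c$ and $y_0=s/\eps$. For the moment the penalties are arbitrary. Put $\lambda=c^2$, and denote $x_n$ by $p_n(\lambda)$ and $sy_n$ by $r_n(\lambda)$. Then $p_0=1$, $r_0=(1-\lambda)/\eps$, and
\begin{equation}\label{eq:poly}
(1+\eps\tau_n)\,p_n=\lambda p_{n-1}-(\tau_n-\eps)\,r_{n-1},\qquad
(\eps+\tau_n')\,r_n=(1-\lambda)p_n+\tau_n'r_{n-1}.
\end{equation}
So $p_n$ is a real polynomial of degree at most $n$. At $\lambda=1+\eps^2$, induction gives $r_n=-\eps$ and
\begin{equation}\label{eq:one}
p_n(1+\eps^2)=1.
\end{equation}

Let $e\in[0,1)$. The map
\[
J(w):=1+(1-e)\frac{(1-w)^2}{4w}
\]
sends the punctured unit disc conformally onto $\mathbb C\setminus[e,1]$, and the unit circle onto $[e,1]$. We have $J(w_0)=1+\eps^2$ for
\[
w_0:=\exp\big(-2\operatorname{arsinh}(\eps/\sqrt{1-e})\big).
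\]

\subsubsection{First inequality}
The first lemma shows that every zero of $p_N$ outside $[e,1]$ increases the error.

\begin{lemma}\label{lem:blaschke}
Given $e$, $\eps$ and $N$, there are a ridge problem with $\dim X=N+1$ and a unit vector $x_0$ with the following property. For any positive penalties, if $w_1,\dots,w_k$ are zeros of $p_N\circ J$ in the punctured unit disc, repeated at most according to multiplicity, then
\[
\nm{x_N}\ge w_0^N\exp\Big(\frac{1-w_0^2}2\sum_{j=1}^k\frac{1-|w_j|}{1+|w_j|}\Big).
\]
\end{lemma}

\paragraph{Proof}
Let $\mu$ be the image under $J$ of the Poisson probability measure of $w_0$ on the unit circle. Gauss quadrature gives nodes $\lambda_0,\dots,\lambda_N\in(e,1)$ and weights $\mu_i>0$ which integrate polynomials of degree at most $2N+1$ exactly against $\mu$. Take one plane with $\cos^2\varphi=\lambda_i$ for each $i$, and let $x_0=(\sqrt{\mu_i})_i$. Then $\nm{x_0}=1$ and $\nm{x_N}^2=\int p_N^2\,d\mu$, for all penalties.

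The function $F(w):=w^Np_N(J(w))$ is a polynomial, and $F(w_0)=w_0^N$ by~\eqref{eq:one}. Let $B_j(w):=(w-w_j)/(1-\overline{w_j}w)$. The quotient $F/\prod_jB_j$ is holomorphic near the closed disc and has modulus $|p_N\circ J|$ on the circle. Poisson's formula and the Cauchy--Schwarz inequality give
\[
w_0^N\prod_j|B_j(w_0)|^{-1}\le\nm{x_N}.
\]
It remains to use $|B|^{-1}\ge\exp((1-|B|^2)/2)$ and
\[
1-|B_j(w_0)|^2=\frac{(1-w_0^2)(1-|w_j|^2)}{|1-\overline{w_j}w_0|^2}
\ge(1-w_0^2)\frac{1-|w_j|}{1+|w_j|}.\qquad\square
\]

\paragraph{Remark}
With $e=0$ and $k=0$, the lemma gives the classical Chebyshev bound
\begin{equation}\label{eq:cheb}
\nm{x_N-x^*}\ge\Big(\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}\Big)^N\nm{x_0-x^*}
\end{equation}
for arbitrary $\tau_n,\tau_n'>0$. Hence no schedule has speed above $2$.

\subsubsection{Location of the zeros}
We now use the equality of the two penalties.

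\begin{lemma}\label{lem:zeros}
Let $\Lambda\ge8$, $\beta:=4/\Lambda$ and $0<d<1$. If $\tau_n=\tau_n'\in[\Lambda\eps,1/(\Lambda\eps)]$ for $n\le N$, then the number $k$ of zeros of $p_N$ in the disc $|\lambda|\le d$, counted with multiplicity, satisfies
\[
k\ge\frac N2\Big(1-\frac{\log(3/d)}{\log(1/\beta)}\Big)-\frac12.
\]
\end{lemma}

\paragraph{Proof}
Let $\hat p_n:=p_n\prod_{j\le n}(1+\eps\tau_j)$. Set $\alpha_0:=(\tau_1-\eps)/\eps$ and, for $1\le n<N$,
\[
\alpha_n:=\frac{\tau_{n+1}-\eps}{\tau_n+\eps},\qquad
\beta_n:=\frac{\tau_n(1+\eps\tau_n)}{\tau_n-\eps}-1=\frac{\eps(1+\tau_n^2)}{\tau_n-\eps}.
\]
Then $\alpha_n>0$ and $0<\beta_n\le2(\eps/\tau_n+\eps\tau_n)\le\beta$. Eliminating $r_n$ from~\eqref{eq:poly} gives $\hat p_1=(1+\alpha_0)\lambda-\alpha_0$ and
\[
\hat p_{n+1}=\big((1+\alpha_n)\lambda+\alpha_n\beta_n\big)\hat p_n
-\alpha_n(1+\beta_n)\lambda\,\hat p_{n-1}.
\]
Thus $m_n:=\hat p_n/\prod_{j<n}(1+\alpha_j)$ is monic of degree $n$. On the circle $|\lambda|=\beta^2$ we have $|m_0|=1$, $|m_1|\le2$ and
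\[
|m_{n+1}|\le2\beta|m_n|+2\beta^2|m_{n-1}|.
\]
By induction, $|m_n|\le3^n\beta^{n-1}$ on this circle. By Jensen's formula, the geometric mean of $|m_N|$ on the circle is the product of the numbers $\max\{|\lambda|,\beta^2\}$ over the zeros $\lambda$ of $m_N$. This product is at least $\beta^{2k}d^N$. Hence $\beta^{2k}d^N\le3^N\beta^{N-1}$, and we take logarithms. $\square$

\subsubsection{End of the proof}
Take $e=1/4$ in Lemma~\ref{lem:blaschke}, so that $J(-1/3)=0$. Let $0<\eta'<1/2$. By continuity of the inverse of $J$, there is $d\in(0,1/4)$ such that
\[
|w|<1,\quad|J(w)|\le d\qquad\Longrightarrow\qquad\frac{1-|w|}{1+|w|}\ge\frac12-\eta'.
\]
If $\Lambda$ is large enough, Lemma~\ref{lem:zeros} provides at least $(1/2-\eta')N-1/2$ zeros of $p_N\circ J$ of this kind. Moreover,
\[
-\log w_0\le\frac{4\eps}{\sqrt3},\qquad
\frac{1-w_0^2}2=\frac{4\eps}{\sqrt3}\big(1+O(\eps)\big),\qquad \eps\le\frac1\Lambda.
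\]
Lemma~\ref{lem:blaschke} therefore yields
\[
\log\nm{x_N}\ge-\frac18-\frac{4\eps N}{\sqrt3}\Big(1-\big(\tfrac12-\eta'\big)^2+O(1/\Lambda)\Big),
\]
with an absolute implied constant. Since $\frac4{\sqrt3}\cdot\frac34=\sqrt3$, Theorem~\ref{thm:lower} follows by taking $\eta'$ small and then $\Lambda$ large. $\square$

\subsection{Choice of parameters}
Both $\sqrt3$ and $2$ can be approached on ridge problems.

\begin{theorem}\label{thm:sharp}
For every $\eta>0$ there is a finite set $\mathcal T\subset(0,\infty)$ such that the following holds for all large $\kappa$.
\begin{enumerate}
\item A periodic schedule with $\tau_n=\tau_n'\in\bar\tau\mathcal T$ has rate at most $1-(\sqrt3-\eta)/\sqrt\kappa$ on ridge problems.
\item A periodic schedule with $\tau_n,\tau_n'\in\bar\tau\mathcal T$ has rate at most $1-(2-\eta)/\sqrt\kappa$ on ridge problems.
\end{enumerate}
The periods may depend on $\kappa$.
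\end{theorem}

The schedules consist of long blocks, indexed by a parameter $u$ which sweeps $(0,1]$ uniformly. Some blocks would diverge if used alone, so the error can grow considerably within a period. The purpose of the construction is to show sharpness.

In both cases below, $D_u(\eps,\varphi)$ denotes the matrix of two consecutive iterations of the block, and $\varrho_u(\eps,\varphi)$ the square root of its spectral radius. Both extend continuously to $\eps=0$. We first prove that, for $0<\varphi<\pi/2$,
\begin{equation}\label{eq:average}
u\mapsto\varrho_u(0,\varphi)\ \text{is nonincreasing and unbounded on }(0,1],\qquad
\int_0^1\log\varrho_u(0,\varphi)\,du\le0.
\end{equation}

\subsubsection{Case $\tau=\tau'$}
In block $u$, the penalty alternates between $t=\sqrt{1+2/u}$ and $1/t$. Put
\[
v(u):=\frac S2=\frac{1+u}{\sqrt{u(2+u)}},\qquad\text{so that}\qquad\int_0^1v(u)\,du=\sqrt3.
\]
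At $\eps=0$, formula~\eqref{eq:tr2} gives the trace $c^2(2-S^2s^2)$ and the determinant $c^4$. Hence $\varrho_u=c$ if $v(u)s\le1$, and $\varrho_u=c\exp(\operatorname{arcosh}(v(u)s))$ otherwise. For $\psi\ge0$ it follows that
\[
\log\frac{\varrho_u}c>\psi\quad\Longleftrightarrow\quad
u<\frac{\cosh\psi}{\sqrt{\sinh^2\psi+c^2}}-1.
\]
Integrating over $\psi$ proves~\eqref{eq:average}, because
\[
\int_0^1\log\frac{\varrho_u}c\,du
\le\Big[\operatorname{arsinh}\frac{\sinh\psi}c-\psi\Big]_0^\infty=-\log c.
\]

For fixed $u$ and small $\eps$ and $\varphi$, we have $0\le\omega S^2s^2(c^2-\eps^2)\le4c^2$. By~\eqref{eq:tr2}, both eigenvalues of $D_u$ then have modulus $\omega c^2$. Uniformly for small $\varphi$, this gives
\begin{equation}\label{eq:smallangle}
\varrho_u(\eps,\varphi)\le1-v(u)\eps+O(\eps^2).
\end{equation}

\subsubsection{Case of two penalties}
In block $u$, take $\tau=u^{-1/2}$ and $\tau'=u^{1/2}$. Thus $u$ is the overrelaxation parameter $\theta=\tau'/\tau$ of~\cite{Tan}. Put $v(u):=u^{-1/2}$, whose integral over $(0,1]$ is $2$.

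At $\eps=0$, the matrix $M(\varphi)$ has determinant $c^2$ and trace $1+c^2-s^2/u\le2c$. Therefore $\varrho_u\ge c$, and for $r\ge c$,
\[
\varrho_u>r\quad\Longleftrightarrow\quad\tr M<-r-\frac{c^2}r
\quad\Longleftrightarrow\quad u<\frac{s^2r}{(1+r)(c^2+r)}.
\]
This proves~\eqref{eq:average} again, because
\[
\int_0^1\log\frac{\varrho_u}c\,du\le\int_c^\infty\frac{s^2\,dr}{(1+r)(c^2+r)}=-\log c.
\]

For $\eps>0$ we have $a=b=1/(1+v(u)\eps)$. By~\eqref{eq:tr1}, both eigenvalues of $M$ have modulus $ac$ when $\chi a(1-c)\le2\le\chi a(1+c)$. As $\chi\ge2$, this holds for small $\eps$ and $\varphi$. So~\eqref{eq:smallangle} holds here too.

\subsubsection{End of the proof of Theorem~\ref{thm:sharp}}
The remaining argument is the same in both cases. Since $v$ is monotone and integrable, we can fix $m$ such that
\[
v_m:=\frac1m\sum_{i=1}^mv(i/m)>\int_0^1v(u)\,du-\frac\eta2.
\]
Let $G(\eps,\varphi)$ be the geometric mean of the numbers $\varrho_{i/m}(\eps,\varphi)$, $1\le i\le m$. By~\eqref{eq:average}, $G(0,\varphi)<1$ for $0<\varphi<\pi/2$. Also $G(0,\pi/2)=0$, since $\varrho_1(0,\pi/2)=0$.

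Choose $\varphi_0>0$ so that~\eqref{eq:smallangle} holds for the $m$ blocks when $\varphi\le\varphi_0$. By continuity and compactness, $G$ is bounded by a constant below $1$ when $\varphi\in[\varphi_0,\pi/2]$ and $\eps$ is small. Consequently,
\[
\max_\varphi G(\eps,\varphi)\le1-v_m\eps+O(\eps^2).
\]

Fix $\eps$. One period consists of $2n$ iterations of each of the blocks $u=1,(m-1)/m,\dots,1/m$. By Schur triangularization, $\nm{D_u^n}\le(1+\nm{D_u}/\alpha)(\varrho_u^2+\alpha)^n$ for every $\alpha>0$. The rate of the schedule on ridge problems is thus at most
\[
C_\alpha^{1/(2n)}\max_\varphi\prod_{i=1}^m\big(\varrho_{i/m}^2+\alpha\big)^{1/(2m)},
\]
where $C_\alpha$ does not depend on $n$. Taking $\alpha$ small and then $n$ large makes this at most $\max_\varphi G+\eps^2$. $\square$

\section{Convergence rates for the ADMM in the smooth case}\label{sec:smooth}
The upper bounds of this section hold for every problem~\eqref{eq:P} in the smooth case.

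\subsection{Constant penalties}
\begin{theorem}\label{thm:constant}
The following statements hold both on all smooth problems and on ridge problems.
\begin{enumerate}
\item If $\kappa\ge2$, the best rate of two constant penalties is
\[
\rho^*=\frac{\sqrt{9+8\kappa}-3}{\sqrt{9+8\kappa}+1}=1-\sqrt{\frac2\kappa}+O(1/\kappa).
\]
It is attained only for $\tau=\frac\delta2(\sqrt{9+8\kappa}+3)$ and $\tau'=\frac\delta4(\sqrt{9+8\kappa}-3)$.
\item If $\kappa\ge2$, the rate of the penalties~\eqref{eq:Tan} is $(\sqrt{1+4\kappa}-1)/(\sqrt{1+4\kappa}+1)$.
\item If $\kappa\ge4$, the best rate of one constant penalty is $1/(1+\kappa^{-1/2})$, attained for $\tau=\bar\tau$.
\end{enumerate}
\end{theorem}

\subsubsection{Linear convergence of the iterates}
\begin{lemma}\label{lem:constant}
Let $\rho:=\max\{a,b\}$ and $m:=\chi\rho-1$. If $\rho\ge1/3$ and $1-\rho\le m\le2$, the constant penalties $(\tau,\tau')$ have rate $\rho$ on both classes.
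\end{lemma}

\paragraph{Proof}
The rate is at least $\rho$ by~\eqref{eq:corners}. For the converse, let
\[
u_n:=\tau'y_n,\qquad t_n:=z_n-(1/\rho-1)u_n,\qquad
F(u):=\tau'h^*(u/\tau')-\tfrac12(1/\rho-1)\nm u^2.
\]
The conjugate $h^*$ is $\eps$-strongly convex and $\rho\ge b$, so $F$ is convex. We have $t_n\in\partial F(u_n)$, $0\in\partial F(0)$ and $F(0)=0$. In particular $F,F^*\ge0$. Rescale by setting
\[
T_n:=\frac{t_n}{\rho^n},\quad U_n:=\frac{u_n}{\rho^{n+1}},\quad \Xi_n:=\frac{Ax_n}{\rho^n},\quad
\phi_n:=\frac{F(u_n)}{\rho^{2n+1}},\quad\psi_n:=\frac{F^*(t_n)}{\rho^{2n+1}}.
\]
The Fenchel--Young inequality and its equality case give
\begin{equation}\label{eq:FY}
\begin{gathered}
\ip{T_n}{U_n}=\phi_n+\psi_n,\\
\ip{T_{n-1}}{U_n}\le\rho\phi_n+\psi_{n-1}/\rho,\qquad
\ip{T_n}{U_{n-1}}\le\rho\psi_n+\phi_{n-1}/\rho.
\end{gathered}
\end{equation}

Write $\Delta T=T_n-T_{n-1}$ and $\Delta U=U_n-U_{n-1}$. The $y$-update reads $\Xi_n=T_n+\Delta U$. From $\ip{q_n}{Ax_n}\ge\eps\nm{Ax_n}^2$, \eqref{eq:opt} and $\rho\ge a$, we get
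\[
\ip{\Xi_n}{T_{n-1}-mU_{n-1}-\Xi_n}\ge0.
\]
Let $E_n:=\nm{T_n}^2+m\nm{U_n}^2$. Adding twice this scalar product to $E_n-E_{n-1}$ and expanding yields
\begin{equation}\label{eq:energy}
E_n-E_{n-1}\le-2m\ip{T_n}{U_n}+(m-1)\big(2\ip{T_n}{\Delta U}+\nm{\Delta U}^2\big)-\nm{\Delta T+\Delta U}^2.
\end{equation}

If $m\le1$, then by~\eqref{eq:FY} and $1-m\le\rho$, the right-hand side is at most
\[
-2\ip{T_n}{U_n}+2(1-m)\ip{T_n}{U_{n-1}}\le-2\phi_n+2\phi_{n-1}.
\]
If $1\le m\le2$, the right-hand side of~\eqref{eq:energy} equals
\[
-2m\ip{T_n}{U_n}+2(m-1)\ip{T_{n-1}}{\Delta U}-(m-1)\nm{\Delta T}^2-(2-m)\nm{\Delta T+\Delta U}^2.
\]
By~\eqref{eq:FY}, this is at most $-2m\psi_n+2(m-1)(1/\rho-1)\psi_{n-1}$, and $(m-1)(1/\rho-1)\le2(m-1)\le m$.

So either $E_n+2\phi_n$ or $E_n+2m\psi_n$ is nonincreasing. Hence $E_n\le E_0+4\ip{T_0}{U_0}\le C\nm{z_0}^2$, with $C$ independent of the problem. We conclude using $m>0$ and $z_n=\rho^n(T_n+(1-\rho)U_n)$. $\square$

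\subsubsection{The best convergence rate}
We now prove Theorem~\ref{thm:constant}. Suppose that $(\tau,\tau')$ has rate $\rho<1$ on ridge problems. By~\eqref{eq:corners}, $a,b\le\rho$ and
\[
1+\rho\ge(1+\kappa)(1-a)(1-b)\ge(1+\kappa)(1-\rho)^2.
\]
The number $\rho^*$ is the root in $(0,1)$ of $1+\rho=(1+\kappa)(1-\rho)^2$. Hence $\rho\ge\rho^*$, and equality forces $a=b=\rho^*$, which gives the stated penalties. They satisfy $\chi\rho^*=3$, and $\rho^*\ge1/3$ when $\kappa\ge2$. Lemma~\ref{lem:constant} applies with $m=2$.

For the penalties~\eqref{eq:Tan}, we have $a=b=\tau'/\tau$, so $m=\rho$ in the lemma. It applies when $\rho\ge1/2$, that is, when $\kappa\ge2$.

For one penalty, $\max\{a,b\}\ge1/(1+\eps)$, with equality at $\tau=1$. Then $m=2\rho-1$, and the lemma applies when $\rho\ge2/3$, that is, when $\kappa\ge4$. $\square$

\subsection{Alternating penalty}
\begin{theorem}\label{thm:alternate}
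Let $\tau_n=\tau_n'=2\bar\tau$ for odd $n$ and $\tau_n=\tau_n'=\bar\tau/2$ for even $n$. As $\kappa\to\infty$, the rate of this schedule on all smooth problems is
\[
1-\frac5{4\sqrt\kappa}+O(1/\kappa).
\]
\end{theorem}

Formula~\eqref{eq:tr2} at $\varphi=0$ shows that the rate is at least $(1+5\eps/2+\eps^2)^{-1/2}$. We prove the upper bound.

\subsubsection{Preliminaries}
In this subsection, $p_n$ and $r_n$ denote the residuals
\[
p_n:=(z_n-z_{n-1})/\tau_n,\qquad r_n:=Ax_n-z_n=\tau_n(y_n-y_{n-1}).
\]
Then $q_n=-y_n-p_n$, and $\ip{p_n}{r_n}\ge0$ by monotonicity of $\nabla h$. Define
\begin{gather*}
G_n:=g(x_n)+h(z_n),\qquad H_n:=\ip{q_n}{Ax_n}+\ip{y_n}{z_n}-G_n,\\
E_n:=\nm{z_n}^2+\nm{y_n}^2,\qquad \hat E_n:=\nm{Ax_n}^2+\nm{y_n}^2.
\end{gather*}
Strong convexity of $g$ and $h^*$ gives $G_n,H_n\ge\eps\hat E_n/2$. We use the quantity
\begin{equation}\label{eq:ell}
\ell_n:=G_n+\ip{y_n}{r_n}+\tfrac12\ip{p_n}{r_n}
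=-H_n-\ip{z_n}{p_n}-\tfrac12\ip{p_n}{r_n}.
\end{equation}
Expanding $E_n-E_{n-1}$ and substituting both expressions gives
\begin{equation}\label{eq:dE}
\begin{split}
E_n-E_{n-1}={}&2(\tau_n^{-1}-\tau_n)\ell_n-2\tau_nH_n-2\tau_n^{-1}G_n\\
&-\tau_n^2\nm{p_n}^2-\tau_n^{-2}\nm{r_n}^2-(\tau_n+\tau_n^{-1})\ip{p_n}{r_n}.
\end{split}
\end{equation}
By convexity, $G_k\ge G_j+\ip{q_j}{Ax_k-Ax_j}+\ip{y_j}{z_k-z_j}$. This rearranges to
\begin{equation}\label{eq:pair}
\ell_j-\ell_k\le\ip{y_j-y_k}{r_k}+\ip{p_j}{z_k-z_j+r_k}
-\tfrac12\ip{p_j}{r_j}-\tfrac12\ip{p_k}{r_k}.
\end{equation}

\subsubsection{First inequality}
To treat both parities together, set
\[
(P_n,R_n,\tilde\ell_n):=
\begin{cases}(p_n,r_n,\ell_n)&\text{if $n$ is odd,}\\ (r_n,p_n,-\ell_n)&\text{if $n$ is even.}\end{cases}
\]
Then~\eqref{eq:dE} implies
\begin{equation}\label{eq:dE2}
E_n-E_{n-1}\le-3\tilde\ell_n-4\nm{P_n}^2-\tfrac14\nm{R_n}^2-\tfrac52\ip{P_n}{R_n}-\tfrac52\eps\hat E_n.
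\end{equation}
Let $n\ge3$. Apply~\eqref{eq:pair} with $(j,k)=(n-1,n)$ and $(n-2,n)$ if $n$ is odd, and with $(n,n-1)$ and $(n,n-2)$ if $n$ is even. Dropping its last two terms, we obtain in both cases
\begin{align*}
-\tilde\ell_{n-1}-\tilde\ell_n&\le-\tfrac12\nm{R_n}^2+\ip{R_{n-1}}{2P_n+R_n},\\
\tilde\ell_{n-2}-\tilde\ell_n&\le-\tfrac12\nm{R_n}^2-2\ip{P_{n-1}}{R_n}+\ip{P_{n-2}}{2P_n+R_n+\tfrac12R_{n-1}}.
\end{align*}
Multiply their sum by $3/2$ to bound $-3\tilde\ell_n$ in~\eqref{eq:dE2}, and use
\[
\tfrac32\ip{R_{n-1}+P_{n-2}}{2P_n+R_n}\le\tfrac98\nm{R_{n-1}+P_{n-2}}^2+\tfrac12\nm{2P_n+R_n}^2.
\]
With $Q_n:=\frac98\nm{R_n+P_{n-1}}^2+\frac34\ip{P_{n-1}}{R_n}$, the result is
\begin{align*}
E_n-E_{n-1}\le{}&\tfrac32(\tilde\ell_{n-1}-\tilde\ell_{n-2})+Q_{n-1}-Q_n-\tfrac52\eps\hat E_n\\
&-2\nm{P_n}^2+\tfrac98\nm{P_{n-1}}^2-\tfrac18\nm{R_n}^2-2\ip{P_n}{R_n}.
\end{align*}
The last term is nonpositive. Hence
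\[
V_n:=E_n-\tfrac32\tilde\ell_{n-1}+Q_n+\tfrac74\nm{P_n}^2+\tfrac1{16}\nm{R_n}^2
\]
satisfies
\begin{equation}\label{eq:dV}
V_{n-1}-V_n\ge\tfrac52\eps\hat E_n+\tfrac14\nm{P_n}^2+\tfrac58\nm{P_{n-1}}^2
+\tfrac1{16}\big(\nm{R_n}^2+\nm{R_{n-1}}^2\big).
\end{equation}

\subsubsection{End of the proof}
We first bound $V$ from below. Let $w_n:=y_n$ for odd $n$ and $w_n:=z_n$ for even $n$. The value of the same variable at step $n-1$ is $w_n-R_n/2$, so~\eqref{eq:ell} gives $-\tilde\ell_{n-1}\ge\ip{w_n-R_n/2}{P_{n-1}}$. It follows that $V_n\ge E_n+\frac32\ip{w_n}{P_{n-1}}$. By~\eqref{eq:dV},
\begin{equation}\label{eq:Vlow}
V_{n-1}\ge V_n+\tfrac58\nm{P_{n-1}}^2\ge E_n-\tfrac9{10}\nm{w_n}^2\ge\tfrac1{10}E_n.
\end{equation}

For an upper bound, let $d_n^2$ be the sum of the squared norms of $P_n,R_n,P_{n-1},R_{n-1}$. By~\eqref{eq:ell}, $|\ell_{n-1}|\le d_n\sqrt{E_{n-1}}$. We also have $\sqrt{E_{n-1}}\le\sqrt{E_n}+2d_n$ and $\sqrt{E_n}\le\hat E_n^{1/2}+d_n$. For an absolute constant $C$, the Cauchy--Schwarz inequality and~\eqref{eq:dV} therefore give
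\[
V_n\le\big(\hat E_n^{1/2}+Cd_n\big)^2\le\Big(\frac2{5\eps}+16C^2\Big)(V_{n-1}-V_n).
\]
Thus $V_n\le(1-\frac52\eps+O(\eps^2))V_{n-1}$. By Section~\ref{sec:setting}, $V_2\le C'\nm{z_0}^2$, where $C'$ depends only on $\eps$. Together with~\eqref{eq:Vlow}, this proves Theorem~\ref{thm:alternate}. $\square$

\subsection{Theoretical rate comparison}
Theorem~\ref{thm:constant} gives the first two rows of the table in the introduction. Theorems~\ref{thm:lower}, \ref{thm:sharp} and~\ref{thm:alternate} give the third. The last row follows from~\eqref{eq:cheb} and Theorems~\ref{thm:sharp} and~\ref{thm:constant}.

For the penalties~\eqref{eq:Tan}, the objective error is bounded in~\cite{Tan} with the factor $(\sqrt{1+4\kappa}-1)/(\sqrt{1+4\kappa}+1)$ per iteration. By Theorem~\ref{thm:constant}, this factor can be squared when $\kappa\ge2$. However, the classical ADMM with $\tau=\bar\tau$ has the same speed $1$. Relative to either method, the asymptotic worst-case number of iterations is divided by $5/4$ with the alternating penalty, and by $\sqrt2$ with the optimal constant pair.

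\section{Relations to other methods}\label{sec:relations}
\subsection{One constant penalty}
\textsc{Giselsson}~\cite[Theorem 5.6]{Gis} obtained the tight rate $1/(1+\kappa^{-1/2})$ for relaxed Douglas--Rachford splitting with one strongly monotone and one cocoercive operator. Tight one-step contraction factors are given in~\cite{RTBG}, and diagonal quadratic lower bounds for the ADMM in~\cite{TZ}. The first row of our table is therefore only a baseline.

\subsection{Two step sizes}
\textsc{Nilsson}, \textsc{\AA kerman} and \textsc{Giselsson}~\cite{NAG} characterize when Douglas--Rachford splitting with two step sizes converges on all convex problems, and they derive an ADMM with two penalties. This is the closest work to Theorem~\ref{thm:constant}, which concerns the exact linear rate and the optimal parameters. Comparing consecutive iterates through weighted function values, as in Lemma~\ref{lem:constant}, is a standard device~\cite{LRP}.

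\textsc{Brice\~no-Arias} and \textsc{Rold\'an}~\cite[Remark 3.5]{BR} attain the rate in~\eqref{eq:cheb} for $A=\mathrm{Id}$ with a modified Peaceman--Rachford splitting; see also~\cite{BRT}. Their method changes the linear combinations formed between the subproblems. Theorems~\ref{thm:lower} and~\ref{thm:constant} show that, for large $\kappa$, neither two constant penalties nor one variable penalty in the stated range can replace this change.

\subsection{Step-size schedules}
Adaptive penalty rules are proposed and analyzed in~\cite{HYW,XFG,LT}. Cyclic parameters for commuting linear problems go back to \textsc{Peaceman} and \textsc{Rachford}~\cite{PR}. For gradient descent, nonconstant steps improve the worst case on quadratics~\cite{You} and on smooth convex functions~\cite{AP,Gri}. Theorem~\ref{thm:alternate} is a result of the latter kind for the ADMM. The blocks of Theorem~\ref{thm:sharp} equalize the average logarithmic contraction over a range of the spectrum, as the arcsine step sizes of~\cite{AP2} do for gradient descent.

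\subsection{Polynomial lower bounds}
The bound~\eqref{eq:cheb} is the usual Chebyshev argument~\cite{Nem}; see~\cite{ZHZ} for saddle-point problems. Principal angles were used for Douglas--Rachford splitting in~\cite{BBNPW}. The interval $[1/4,1]$ comes from \textsc{Lorentz}'s theory of incomplete polynomials~\cite{Lor}, where it corresponds to having half of the zeros at the origin. Our blocks were suggested by the representation of weighted equilibrium measures as averages of unweighted ones~\cite{BuR}. We know of no earlier use of incomplete polynomials to bound penalty rules for the ADMM.

\section{Conclusion}
Penalty tuning does improve the worst-case rate of the ADMM in the smooth case, by a limited factor. For large $\kappa$, a second constant penalty gains exactly $\sqrt2$. Varying a single penalty gains at least $5/4$, and at most $\sqrt3$ in the range of Theorem~\ref{thm:lower}. On ridge problems, the constants $\sqrt3$ and $2$ for one and two variable penalties are sharp. Their exact values on the whole smooth class remain open, as does the case of a single penalty which may leave that range.

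\end{document}
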